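\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{sbjts}{SBJTS problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\d{\mathrm{d}}
\def\X{\mathbf{X}}
\def\x{\mathbf{x}}
\def\trans{^{\top}}

\title{Schr\"odinger bridges with jumps for time series:\\ a short proof by concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of De Marco, Pham and Zanni \cite{DPZ} that solves the
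Schr\"odinger bridge problem for time series with a jump--diffusion reference. As in their statement,
the target law is only assumed to have finite relative entropy. The proof considers one concave
functional, for which It\^o's formula provides an explicit maximizing sequence. The limit of this
sequence is the optimal drift and jump intensity, the first-order condition is the equation of the
bridge, and the supremum is the value of the control problem. Girsanov's theorem and the exponential
representation of the density are not used, and the zeros of the density need no stopping-time argument.
\end{abstract}

\section{Introduction}

\paragraph{Schr\"odinger bridges for time series.}
Let $\mu$ be the joint law of a time series at finitely many dates. Among the continuous-time processes
with law $\mu$ at these dates, the Schr\"odinger bridge is the closest one, in relative entropy, to a given
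reference process. Simulating it produces new samples of $\mu$, so one wants its dynamics in closed form.
Hamdouche, Henry-Labord\`ere and Pham \cite{HHP} obtained them for a Brownian reference. De Marco, Pham and
Zanni \cite[Theorem 3.1]{DPZ} treated the sum of a Brownian motion and a compound Poisson process. They
identified the drift and the jump intensity of the bridge, and showed that this pair solves a stochastic
control problem.

\paragraph{Existing approaches.}
The density of the bridge is easy to write down. The difficulty is that it is only measurable, and may
vanish or be unbounded. The proof in \cite{DPZ}, the only one of this statement that we know, applies It\^o's
formula to the density process and stops it at its first zero. It then solves a Dol\'eans-Dade equation
between consecutive dates, pastes the solutions together, and checks separately that the jump integrals
converge. For the dynamics and for the equality between entropy and control cost, it relies on
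L\'eonard's Girsanov theory under finite entropy \cite{LeoG}, whose continuous and jump versions have
separate proofs and must be combined.

Several works treat the related case of two marginals. Privault and Zambrini \cite{PZ} construct bridges
driven by L\'evy processes and characterize them by stochastic control. L\'eonard \cite{LeoH} computes the
generator of an irregular $h$-transform through stochastic derivatives. Zlotchevski and Chen \cite{ZC}
obtain jump--diffusion bridges as limits of $h$-transforms with smooth $h$.

\paragraph{Variational methods.}
We borrow the following ideas. The identity in Step 1 below is Csisz\'ar's Pythagorean identity \cite{Csi};
see F\"ollmer \cite{Fol} for the entropic formulation of Schr\"odinger's problem. The bound \eqref{bound},
obtained by testing the entropy against exponential supermartingales, is the starting point of
\cite{LeoG}. There, Riesz representations in a Hilbert and an Orlicz space give an abstract drift and
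intensity, and a second argument, by stopping and change of measure, shows that their cost equals the
entropy. The logarithmic transform \eqref{hjb} and the resulting lower bound on the cost go back to
Fleming \cite{Fle}. They were used by Dai Pra \cite{DP} for bridges, by Borell \cite{Bor} for the Gaussian
law, and by Klartag and Lehec \cite[Theorem 4.2]{KL} for the Poisson law. For continuous processes,
Mikami and Thieullen \cite{MT} deduce from a duality theorem that an optimal drift is a limit of feedbacks
built from smooth solutions of the Hamilton--Jacobi--Bellman equation. Finally, the midpoint argument in
Step 3 is the classical one for projecting on a convex set, also used in \cite{Csi}.

\paragraph{Contributions and plan of the paper.}
The theorem is due to \cite{DPZ}. What we contribute is the proof, which consists in inserting an explicit
maximizing sequence into L\'eonard's bound. This brings three simplifications:
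\begin{itemize}
\item First, the dynamics of the bridge are read off a first-order condition, for the drift and the jumps
at once. No form of Girsanov's theorem and no representation theorem is invoked.
\item Second, every stochastic integral in the proof has a bounded or locally bounded integrand. We never
apply It\^o's formula to the density process, so there is nothing to stop or to paste.
\item Third, the same sequence gives the value of the control problem. The competing controls may live on
any filtered space, and their laws need not be assumed absolutely continuous.
\end{itemize}
Section \ref{sec:setting} fixes the notation and states the two minimization problems. Section
\ref{sec:main} contains the theorem, its proof and the pure jump case. Appendix \ref{app} states the
textbook facts of stochastic calculus that we use. No result from the papers discussed above is assumed.

\section{Setting and problem formulation}\label{sec:setting}

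Fix dates $0=t_0<t_1<\dots<t_m=T$ and a probability $\mu$ on $(\R^d)^m$. For a process $X$ we write
$\X_{t_i}=(X_{t_1},\dots,X_{t_i})$ and $\X=\X_{t_m}$. Similarly $\x_i=(x_1,\dots,x_i)$, and $x_0=0$.

Let $\sigma$ be an invertible $d\times d$ matrix, $\lambda^0>0$, and $\nu^0$ a probability on $\R^d$ with
$\nu^0(\{0\})=0$. On the space $\Omega=D([0,T];\R^d)$ of c\`adl\`ag paths, let $\P^0$ be the law under which
the canonical process is
\begin{equation}\label{ref}
X_t=\sigma W^0_t+\int_{(0,t]\times\R^d}z\,N(\d s,\d z),
\end{equation}
with $W^0$ a Brownian motion and $N$ an independent Poisson measure of intensity $\lambda^0\nu^0(\d z)\d t$.
We equip $\Omega$ with the usual $\P^0$-augmentation $(\F_t)$ of the canonical filtration. We write $\E^0$
for the expectation under $\P^0$, and $\mu^0$ for the law of $\X$ under $\P^0$. The relative entropy
$H(P|Q)$ equals $\int\ln\frac{\d P}{\d Q}\,\d P$ if $P\ll Q$, and $+\infty$ otherwise. The Schr\"odinger
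bridge problem with jumps for time series reads as follows.

\begin{sbjts}
Minimize $H(\P|\P^0)$ over the probabilities $\P$ on $\Omega$ under which $\X$ has law $\mu$.
\end{sbjts}

We now describe the control problem. A \emph{control} $(\alpha,\lambda)\in\mathcal A$ is given, on some
filtered probability space, by a measurable adapted $\R^d$-valued process $\alpha_t$ and a predictable
function $\lambda_t(z)\ge0$. It comes with a Brownian motion $W$ of the filtration and with the counting
measure $N$ of a marked point process whose compensator is $\lambda_t(z)\nu^0(\d z)\d t$. Its cost
\begin{equation*}
J(\alpha,\lambda)=\E\int_0^T\Big[\tfrac12|\sigma^{-1}\alpha_t|^2+\int\ell(\lambda_t(z))\,\nu^0(\d z)\Big]\d t,
\qquad \ell(y)=y\ln\frac{y}{\lambda^0}-y+\lambda^0,
\end{equation*}
is required to be finite. Both terms of the cost are Legendre transforms: for $b\in\R^d$ and $y\ge 0$,
\begin{equation}\label{legendre}
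\tfrac12|b|^2=\sup_{p\in\R^d}\big\{p\cdot b-\tfrac12|p|^2\big\},\qquad
\ell(y)=\sup_{q\in\R}\big\{qy-\lambda^0(e^q-1)\big\},
\end{equation}
with maximizers $p=b$ and $q=\ln(y/\lambda^0)\in[-\infty,\infty)$. The choice $q=1$ shows that
$\E\iint\lambda\,\d\nu^0\d t<\infty$, so $N$ has finitely many points. The controlled process is
\begin{equation}\label{sde}
X_t=\int_0^t\alpha_s\,\d s+\sigma W_t+\int_{(0,t]\times\R^d}z\,N(\d s,\d z),
\end{equation}
and the control problem is
\begin{equation*}
(\mathbf P)\qquad V_{SBJTS}=\inf\big\{J(\alpha,\lambda):\ (\alpha,\lambda)\in\mathcal A,\ \X\text{ has law }\mu\big\}.
\end{equation*}

\begin{remark}
In \cite{DPZ} the controls are defined on $\Omega$. Our class contains theirs, and the optimal control found
below is defined on $\Omega$. The theorem therefore holds for both classes.
\end{remark}

\section{Solution of the bridge problem and of the control problem}\label{sec:main}

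The only hypothesis is that of \cite{DPZ}.

\begin{assumption}\label{ass}
The entropy $H^*:=H(\mu|\mu^0)$ is finite.
\end{assumption}

\noindent Let $g:(\R^d)^m\to[0,\infty)$ be a Borel version of $\d\mu/\d\mu^0$. For a Borel function $f\ge0$,
an index $0\le i<m$ and $t\in[t_i,t_{i+1}]$, put
\begin{equation*}
h_i^f(t,x;\x_i)=\E^0\big[f(\x_i,\;x+X_{t_{i+1}}-X_t,\;\dots,\;x+X_{t_m}-X_t)\big],\qquad h_i=h_i^g.
\end{equation*}
Since the increments of $X$ under $\P^0$ are independent and stationary,
\begin{align}
h_i^f(t,X_t;\X_{t_i})&=\E^0[f(\X)\,|\,\F_t],\label{cond}\\
h_i^f(t,x;\x_i)&=\E^0\big[h_i^f(t_{i+1},\,x+X_{t_{i+1}-t};\x_i)\big].\label{semigroup}
\end{align}
In particular $h_i(t,x;\x_i)=\E^0[g(\X)\,|\,\X_{t_i}=\x_i,\,X_t=x]$ is the function considered in \cite{DPZ}.

\begin{theorem}[De Marco, Pham and Zanni]\label{thm}
Under Assumption \ref{ass}, the following statements hold.
\begin{enumerate}
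\item[(i)] The SBJTS problem has exactly one solution, namely $\d\P^*=g(\X)\,\d\P^0$.
\item[(ii)] For $t\in(t_i,t_{i+1}]$, set
\begin{equation}\label{optimal}
\alpha^*_t=\sigma\sigma\trans\nabla_x\ln h_i(t,X_t;\X_{t_i}),\qquad
\lambda^*_t(z)=\lambda^0\,\frac{h_i(t,X_{t^-}+z;\X_{t_i})}{h_i(t,X_{t^-};\X_{t_i})}.
\end{equation}
Under $\P^*$, the canonical process satisfies \eqref{sde} with drift $\alpha^*$ and a $\P^*$-Brownian
motion $W$, and its jump measure $N$ has compensator $\lambda^*_t(z)\nu^0(\d z)\d t$.
\item[(iii)] The pair $(\alpha^*,\lambda^*)$ belongs to $\mathcal A$ and is optimal for $(\mathbf P)$, and
\[
V_{SBJTS}=H(\P^*|\P^0)=H(\mu|\mu^0).
\]
\end{enumerate}
\end{theorem}

\noindent The expressions in \eqref{optimal} are set to $0$ where they are undefined or infinite. We shall
see that, $\P^*$-a.s., this can only happen at the dates $t_1,\dots,t_m$, which do not affect integrals in $\d t$.

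\begin{proof}
We write $\E^*$ for the expectation under $\P^*$.

\medskip
\textit{Step 1: the entropy problem.}
Under $\P^*$ the law of $\X$ is $g\mu^0=\mu$. Since $g\ln g$ is bounded below, Assumption \ref{ass} gives
$\ln g\in L^1(\mu)$. Let $\P\ll\P^0$ be a probability under which $\X$ has law $\mu$. Then $g(\X)>0$
$\P$-a.s., so $\P\ll\P^*$ and $\ln\frac{\d\P}{\d\P^0}=\ln\frac{\d\P}{\d\P^*}+\ln g(\X)$ $\P$-a.s. Hence
\[
H(\P|\P^0)=H(\P|\P^*)+H^*.
\]
This proves (i) and $H(\P^*|\P^0)=H^*$.

\medskip
\textit{Step 2: a concave functional and a maximizing sequence.}
Call $\theta=(p,q)$ a \emph{test pair} if $p_t\in\R^d$ and $q_t(z)\in\R$ are bounded and predictable. Set
\begin{align*}
I(\theta)&=\int_0^Tp_t\cdot\d W^0_t+\int_{(0,T]\times\R^d}q_t(z)\,N(\d t,\d z),\\
K(\theta)&=\int_0^T\Big[\tfrac12|p_t|^2+\lambda^0\!\int(e^{q_t}-1)\,\d\nu^0\Big]\d t .
\end{align*}
Then $I$ is linear, $K(\theta)$ is bounded, and $\E^0e^{I(\theta)-K(\theta)}\le1$ by (A2) in the appendix.
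Using this for $\pm\theta$, we get $\E^0e^{|I(\theta)|}<\infty$. Now integrate the inequality
$ab\le a\ln a-a+e^b$ under $\P^0$, with $a=g(\X)$. The choice $b=|I(\theta)|$ shows that
$I(\theta)\in L^1(\P^*)$, and the choice $b=I(\theta)-K(\theta)$ gives
\begin{equation}\label{bound}
\Phi(\theta):=\E^*[I(\theta)-K(\theta)]\le H^*\qquad\text{for every test pair }\theta .
\end{equation}

To see that this bound is sharp, pick $\varphi_n\in C_c^\infty((\R^d)^m)$ such that, with $f_n=e^{\varphi_n}$,
\begin{equation}\label{approx}
\varphi_n\to\ln g\ \text{ in }L^1(\mu),\qquad \sum_n\|f_n-g\|_{L^1(\mu^0)}<\infty .
\end{equation}
(Truncate $\ln g$ to $[-n,n]$, approximate the result within $e^{-2n}$ in $L^1(\mu+\mu^0)$ by a function of
$C_c^\infty$ with values in $[-n,n]$, and pass to a subsequence.) The functions $h_i^{f_n}$ are bounded away
from $0$ and $\infty$, and have bounded derivatives in $x$. By \eqref{semigroup} they solve the backward
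equation (A3). So $u=u^n_i:=\ln h_i^{f_n}$ satisfies, on $[t_i,t_{i+1}]\times\R^d$,
\begin{equation}\label{hjb}
\partial_tu+\tfrac12\operatorname{tr}(\sigma\sigma\trans\nabla_x^2u)
=-\tfrac12|\sigma\trans\nabla_xu|^2-\lambda^0\!\int\big(e^{u(t,x+z)-u(t,x)}-1\big)\nu^0(\d z).
\end{equation}
Define the test pair $\theta^n=(p^n,q^n)$, for $t\in(t_i,t_{i+1}]$, by
\[
p^n_t=\sigma\trans\nabla_xu^n_i(t,X_{t^-};\X_{t_i}),\qquad
q^n_t(z)=u^n_i(t,X_{t^-}+z;\X_{t_i})-u^n_i(t,X_{t^-};\X_{t_i}).
\]
Apply It\^o's formula (A1) to $u^n_i(t,X_t;\X_{t_i})$ on $[t_i,t_{i+1}]$, use \eqref{hjb}, and sum over $i$.
The sum telescopes because $u^n_i(t_{i+1},x;\x_i)=u^n_{i+1}(t_{i+1},x;\x_i,x)$, and we obtain
\begin{equation}\label{ito}
I(\theta^n)-K(\theta^n)=\varphi_n(\X)-\ln\int f_n\,\d\mu^0 .
\end{equation}
This holds $\P^0$-a.s., hence $\P^*$-a.s. By \eqref{approx},
\begin{equation*}
\Phi(\theta^n)=c_n:=\int\varphi_n\,\d\mu-\ln\int f_n\,\d\mu^0\ \longrightarrow\ H^*.
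\end{equation*}

\medskip
\textit{Step 3: the limit of the maximizing sequence.}
Let $p^*_t=\sigma\trans\nabla_x\ln h_i(t,X_{t^-};\X_{t_i})$ for $t\in(t_i,t_{i+1}]$, with the same convention
as in \eqref{optimal}. This process is predictable, and equals $\sigma^{-1}\alpha^*_t$ outside the jump times.
We claim that
\begin{equation}\label{conv}
p^n\to p^*\ \text{ in }L^2(\P^*\otimes\d t),\qquad
\lambda^0e^{q^n}\to\lambda^*\ \text{ in }L^1(\P^*\otimes\d t\otimes\nu^0).
\end{equation}
By the linearity of $I$ and by \eqref{bound},
\[
\E^*\!\int_0^T\!\Big[\tfrac14|p^n_t-p^k_t|^2+\lambda^0\!\int\big(e^{q^n_t/2}-e^{q^k_t/2}\big)^2\d\nu^0\Big]\d t
=2\Phi\Big(\frac{\theta^n+\theta^k}{2}\Big)-c_n-c_k\le 2H^*-c_n-c_k .
\]
Thus $p^n$ and $e^{q^n/2}$ converge in $L^2$, and so $e^{q^n}$ converges in $L^1$. It remains to identify the
limits pointwise.

Let $\gamma_s$ be the density of $\sigma W^0_s$ under $\P^0$, and let $Y=X-\sigma W^0$. Then $X_s$ has the
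positive $C^1$ density $\rho_s(y)=\E^0\gamma_s(y-Y_s)$. Fix $t\in(t_i,t_{i+1})$, and put $s=t_{i+1}-t$ and
$\Delta=t_{i+1}-t_i$. As $s<\Delta$, the Gaussian densities satisfy
$(\gamma_s+|\nabla\gamma_s|)(y-x)\le C\gamma_\Delta(y-x_i)$ for all $y$, where $C=C(t,x,x_i)$ is locally
bounded in $x$. Moreover, $Y$ has no jump in $(s,\Delta]$ with probability at least $e^{-\lambda^0T}$,
independently of $Y_s$. Therefore
\begin{equation}\label{dom}
(\rho_s+|\nabla\rho_s|)(y-x)\le C\,\E^0\gamma_\Delta(y-x_i-Y_s)\le Ce^{\lambda^0T}\rho_\Delta(y-x_i).
\end{equation}
By \eqref{cond} and \eqref{approx}, for $\P^*$-almost every value $\x_i$ of $\X_{t_i}$,
\[
0<h_i(t_i,x_i;\x_i)<\infty\qquad\text{and}\qquad h_i^{|f_n-g|}(t_i,x_i;\x_i)\to0 .
\]
Fix such an $\x_i$. Formula \eqref{semigroup} reads
$h_i^f(t,x;\x_i)=\int h_i^f(t_{i+1},y;\x_i)\,\rho_s(y-x)\,\d y$, and likewise at $(t_i,x_i)$ with
$\rho_\Delta$. Hence $h_i(t,\cdot\,;\x_i)$ is positive. By \eqref{dom} and dominated convergence it is also
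finite and $C^1$, and
\[
\big(|h_i^{f_n}-h_i|+|\nabla_xh_i^{f_n}-\nabla_xh_i|\big)(t,x;\x_i)
\le Ce^{\lambda^0T}\,h_i^{|f_n-g|}(t_i,x_i;\x_i)\to0\qquad\text{for all }x .
\]
So, $\P^*$-a.s., $p^n_t\to p^*_t$ and $\lambda^0e^{q^n_t(z)}\to\lambda^*_t(z)$ for all $z$ and all $t$ other
than the dates. This proves \eqref{conv}.

\medskip
\textit{Step 4: the dynamics as a first-order condition.}
Let $\theta=(p,q)$ be a test pair and $\varepsilon>0$. By \eqref{bound} we have
$\Phi(\theta^n+\varepsilon\theta)-\Phi(\theta^n)\le H^*-c_n$, that is,
\[
\varepsilon\,\E^*I(\theta)-\E^*\!\int_0^T\Big[\varepsilon\,p_t\cdot p^n_t+\tfrac{\varepsilon^2}{2}|p_t|^2
+\int(e^{\varepsilon q_t}-1)\,\lambda^0e^{q^n_t}\,\d\nu^0\Big]\d t\le H^*-c_n .
\]
Let $n\to\infty$ using \eqref{conv}, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Doing the same
with $-\theta$, we get
\begin{equation}\label{foc}
\E^*I(\theta)=\E^*\!\int_0^T\Big[p_t\cdot\sigma^{-1}\alpha^*_t+\int q_t\,\lambda^*_t\,\d\nu^0\Big]\d t .
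\end{equation}
For $p=0$, this says that $\lambda^*_t(z)\nu^0(\d z)\d t$ is the compensator of $N$ under $\P^*$. Next take
$q=0$ and $p=\xi\mathbf 1_{(s,t]}$, with $\xi$ bounded and $\F_s$-measurable. Then \eqref{foc} says that the
continuous process $W_t=W^0_t-\int_0^t\sigma^{-1}\alpha^*_r\,\d r$ is a $\P^*$-martingale. Quadratic
covariation is a limit in probability of sums over partitions, and $\P^*\ll\P^0$. So $W$ has the same
covariation $tI_d$ as $W^0$, and it is a $\P^*$-Brownian motion by L\'evy's theorem (A4). Substituting in
\eqref{ref} proves (ii).

\medskip
\textit{Step 5: the value of the control problem.}
Given a control $(\alpha,\lambda)$, put $W^0=W+\int_0^\cdot\sigma^{-1}\alpha_t\,\d t$, so that \eqref{sde} takes
the form \eqref{ref}. Define $I$, $K$ and $\theta^n$ on its probability space by the formulas of Step 2.
For every test pair,
\begin{equation}\label{dual}
\E[I(\theta)-K(\theta)]=\E\int_0^T\Big[p_t\cdot\sigma^{-1}\alpha_t-\tfrac12|p_t|^2
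+\int\big(q_t\lambda_t-\lambda^0(e^{q_t}-1)\big)\d\nu^0\Big]\d t,
\end{equation}
and this is at most $J(\alpha,\lambda)$ by \eqref{legendre}. Identity \eqref{ito} used only (A1) and
\eqref{hjb}, so it holds here too. If $\X$ has law $\mu$, the choice $\theta=\theta^n$ gives
$c_n\le J(\alpha,\lambda)$. Hence $V_{SBJTS}\ge H^*$.

By \eqref{foc}, formula \eqref{dual} also holds under $\P^*$ for $(\alpha^*,\lambda^*)$, and its left side is
then at most $H^*$ by \eqref{bound}. Take for $p$ and $q$ the truncations to $[-k,k]$ of the coordinates of
$p^*$ and of $\ln(\lambda^*/\lambda^0)$. As $k$ grows from $0$ to $\infty$, these move monotonically from $0$
to the maximizers in \eqref{legendre}. By concavity, the integrands in \eqref{dual} increase from $0$ to those
of $J(\alpha^*,\lambda^*)$. Monotone convergence gives $J(\alpha^*,\lambda^*)\le H^*$. Together with Steps 1
and 4, this proves (iii).
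\end{proof}

\begin{remark}
The function $h_i$ need not be continuous or positive at $t=t_{i+1}$: indeed
$h_{m-1}(T,x;\x_{m-1})=g(\x_{m-1},x)$, and $\mu$ may be uniform on a cube. This causes no trouble above,
because It\^o's formula is applied to $\ln h_i^{f_n}$ and never to $h_i$. No regularity of $h_i$ in time is needed.
\end{remark}

\paragraph{Pure jump case.}
The theorem is also stated in \cite{DPZ} for $\sigma=0$. In that case we delete $W^0$, $W$, $\alpha$ and $p$
throughout. The only passage to be changed is the pointwise identification in Step 3, which used the
Gaussian density.

Fix $t\in(t_i,t_{i+1})$, and note that $X_{t^-}=X_t$ a.s. Let $B$ be the set of $(x,\x_i)$ such that
$h_i^{f_n}(t,x;\x_i)\to h_i(t,x;\x_i)<\infty$. By \eqref{cond} and \eqref{approx}, $(X_t,\X_{t_i})\in B$
$\P^0$-a.s. The increment $X_t-X_{t_i}$ is independent of $\X_{t_i}$ under $\P^0$. Its law $\eta$ is a mixture,
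with positive weights, of all the convolution powers of $\nu^0$, so $\eta*\nu^0\ll\eta$. It follows that
$(X_t+z,\X_{t_i})\in B$ for $\P^0\otimes\nu^0$-almost every $(\omega,z)$. Finally $h_i(t,X_t;\X_{t_i})>0$
$\P^*$-a.s., by \eqref{cond}. Thus $\lambda^0e^{q^n}\to\lambda^*$ almost everywhere for
$\P^*\otimes\d t\otimes\nu^0$, as required.

\section{Conclusion}

We have derived the theorem of De Marco, Pham and Zanni, under its original assumption, from the
inequality \eqref{bound} and the identity \eqref{ito}. The first bounds a concave functional by the entropy,
and the second shows that the bound is sharp. The optimal pair, the dynamics of the bridge and the value of
the control problem then follow by elementary convexity.

\appendix
\section{Tools from stochastic calculus}\label{app}

The following facts are standard; see \cite{JS,RY}. A marked point process has at most one point at each
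time. Its counting measure $N$ has compensator $\lambda_t(z)\nu^0(\d z)\d t$ if
$\E\int q\,\d N=\E\iint q\lambda\,\d\nu^0\d t$ for every predictable $q\ge0$. By monotone convergence it is
enough to check this for bounded $q$.

\paragraph{(A1) It\^o's formula.}
Let $X$ have the form \eqref{ref}, where $W^0$ is any continuous semimartingale with covariation $tI_d$ and
$N$ counts a marked point process with finitely many points. If $u\in C^{1,2}([s,s']\times\R^d)$, possibly
depending on an $\F_s$-measurable parameter, then on $[s,s']$
\begin{multline*}
\d u(t,X_t)=\big(\partial_tu+\tfrac12\operatorname{tr}(\sigma\sigma\trans\nabla_x^2u)\big)(t,X_{t^-})\,\d t
+\sigma\trans\nabla_xu(t,X_{t^-})\cdot\d W^0_t\\
+\int\big(u(t,X_{t^-}+z)-u(t,X_{t^-})\big)N(\d t,\d z).
\end{multline*}

\paragraph{(A2) Exponential bound.}
For a test pair $\theta$, one has $\E^0e^{I(\theta)-K(\theta)}\le1$. Indeed, let $M_t$ be this exponential with
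the integrals restricted to $(0,t]$. It\^o's formula gives
\[
\d M_t=M_{t^-}\Big(p_t\cdot\d W^0_t+\int(e^{q_t(z)}-1)\big(N(\d t,\d z)-\lambda^0\nu^0(\d z)\d t\big)\Big).
\]
So $M$ is a positive $\P^0$-local martingale with $M_0=1$, and hence a supermartingale.

\paragraph{(A3) Backward Kolmogorov equation.}
Let $\psi$ be smooth and bounded, with bounded derivatives of all orders, and let $r\le T$. Then
$v(t,x)=\E^0\psi(x+X_{r-t})$ belongs to $C^{1,2}([0,r]\times\R^d)$, and
\[
\partial_tv+\tfrac12\operatorname{tr}(\sigma\sigma\trans\nabla_x^2v)
+\lambda^0\!\int\big(v(t,x+z)-v(t,x)\big)\nu^0(\d z)=0 .
\]
This follows by taking expectations in (A1) for $\psi(x+X_t)$ and differentiating under the expectation.

\paragraph{(A4) L\'evy's theorem.}
A continuous $\R^d$-valued local martingale that starts at $0$ and has covariation $tI_d$ is a Brownian motion
of the underlying filtration.

\end{document}
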